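# The Price of Convexity for Polynomial Chance Constraints under Log-Concave Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kinship functions give a convex approximation of a chance constraint that is convex in the design and polynomial of degree $\sigma$ in the uncertainty. We ask how much of their conservatism is forced by convexity itself. For $\sigma\ge2$ and uniform uncertainty on a box, there are designs with violation probability $\epsilon$ for which no kinship function certifies less than $\epsilon^{1/\sigma+o(1)}$. In contrast, it is proven that, under *every log-concave distribution*, any convex combination of designs with violation probability at most $\epsilon\le1/8$ has violation probability at most $C_\sigma\epsilon\log^{14\sigma^2}(1/\epsilon)$, in all dimensions. For limits of affine images of random signs, which include Gaussian laws and uniform laws on boxes, the exponent is reduced to any number greater than $\sigma$. This is optimal for that class when $\sigma\ge2$. For uniform laws on boxes and $\sigma\ge3$, the exponent is at least $\sigma-2$. The results are structural, and no efficient algorithm is claimed.**

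## I. Introduction

This paper studies how far a chance constraint with polynomial uncertainty can be from a convex constraint. To be specific, consider the problem

$$\min_{x\in\mathcal X_\epsilon} c^\top x,\qquad \mathcal X_\epsilon\doteq\{x\in\mathcal X:\ \mathrm{Prob}\{f(x,q)>0\}\le\epsilon\},\tag{1}$$

where $f$ is convex in the design $x\in\mathbb R^{n_x}$ and is a polynomial of degree $\sigma$ in the random vector $q\in\mathbb R^d$.

The set $\mathcal X_\epsilon$ is convex in special cases, such as jointly convex constraints with log-concave uncertainty [23], or affine constraints with symmetric log-concave uncertainty and $\epsilon<1/2$ [16]. The matter is already delicate for Gaussian quadratic constraints [18]. For general polynomials, Dabbene, Feng and Lagoa [7] obtain a convex subset of $\mathcal X_\epsilon$ by bounding the violation probability with the mean of a *kinship function* of $f$. These functions are closely related to the generating functions of [22], the best of which gives the conditional value-at-risk (CVaR) approximation; see [6] for a recent refinement.

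Such bounds can be very loose. In the example of [7], a design whose bound is $0.06$ shows no violation in $10^7$ samples. Is this a defect of kinship functions, or must every convex approximation behave in this way? Equivalently, how large must $\epsilon'$ be for some convex set to lie between $\mathcal X_\epsilon$ and $\mathcal X_{\epsilon'}$?

Carathéodory's theorem gives $\epsilon'=(n_x+1)\epsilon$, and a factor of order $n_x$ also appears in the scenario approach [4]. The standard dimension-free tool for log-concave laws is the Carbery–Wright inequality [5], whose direct use loses a root of order about $\sigma$. The closest work on this loss concerns learning polynomial threshold functions from data with an $\epsilon$-fraction of corruptions. There, the error $\tilde O(\epsilon^{1/(\sigma+1)})$ of [9] was improved in [8] to $O(\epsilon^{1-c})$ for each $c>0$. That result is for Gaussian data, and its output is not a single polynomial inequality. We know of no dimension-free bound $\epsilon'=\epsilon^{1-o(1)}$ for general log-concave laws and $\sigma\ge2$.

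Here, we show that:

i) for $\sigma\ge2$, every kinship function can lose a $\sigma$-th root (Theorem 1);

ii) for every log-concave law, with no independence or symmetry, convexity costs at most a factor $C_\sigma\log^{14\sigma^2}(1/\epsilon)$ (Theorem 2, the main result);

iii) for limits of affine images of random signs and $\sigma\ge2$, the worst-case factor is $\log^{\sigma+o(1)}(1/\epsilon)$ (Theorems 3 and 4);

iv) for uniform laws on boxes and $\sigma\ge3$, a factor $\log^{\sigma-2-o(1)}(1/\epsilon)$ is unavoidable (Theorem 4).

## II. Notation and Problem Formulation

### A. Notation

We write $\mathbb P^d_\sigma$ for the real polynomials in $d$ variables of total degree at most $\sigma$. Also, $[n]=\{1,\dots,n\}$, $y_+=\max(y,0)$ and $q_I=\prod_{j\in I}q_j$. Norms are Euclidean and logarithms are natural. Positive constants $c,C$ depend only on their subscripts and may change from line to line. Throughout, $\sigma\ge1$ and $0<\epsilon\le1/8$.

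### B. Problem Formulation

*Assumption 1 (Constraint):* The set $\mathcal X$ is convex, $f(\cdot,q)$ is convex for each $q$, and $f(x,\cdot)\in\mathbb P^d_\sigma$ for each $x$.

The law $\mu$ of $q$ will satisfy one of the next two assumptions.

*Assumption 2 (Log-concave uncertainty):* The law $\mu$ has a log-concave density on some affine subspace of $\mathbb R^d$.

This covers the uniform law on any convex body, and Gaussian or exponential laws truncated to any convex set.

*Assumption 3 (Sums of signs):* The law $\mu$ is a weak limit of laws of vectors $q^0+\sum_{l=1}^N\omega_lv_l$, where $q^0,v_l\in\mathbb R^d$ are fixed and the $\omega_l$ are independent uniform signs.

This covers uniform laws on boxes, by binary expansion, and Gaussian laws, by the central limit theorem. It also covers their products.

*Definition 1:* The *price of convexity* is

$$\Pi_\sigma(\mu,\epsilon)\doteq\frac1\epsilon\,\sup\ \mu\Big\{\sum_i g_i>0\Big\},$$

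where the supremum is over all finite families $g_i\in\mathbb P^d_\sigma$ with $\mu\{g_i>0\}\le\epsilon$ for every $i$.

Under Assumption 1, Jensen's inequality in $x$ gives

$$\mathcal X_\epsilon\subseteq\operatorname{conv}\mathcal X_\epsilon\subseteq\mathcal X_{\epsilon'},\qquad \epsilon'=\epsilon\,\Pi_\sigma(\mu,\epsilon).\tag{2}$$

No smaller $\epsilon'$ works for all problems, as one sees by taking $f=\sum_ix_ig_i$ on a simplex. Some hypothesis on $\mu$ is needed to bound the price. Indeed, for independent Bernoulli variables of mean $\epsilon$ and $g_i=q_i$, the sum is positive with probability tending to one as $d\to\infty$.

## III. Conservatism of kinship functions

Recall from [7] that a kinship function is a convex, nonnegative, nondecreasing function $\kappa$ on $[-1,\infty)$ with $\kappa(0)=1$. It certifies that $\mu\{g>0\}\le\mathbb E\,\kappa(g)$.

*Theorem 1:* Let $\sigma\ge2$. For every $\epsilon$ there are $d$ and $g\in\mathbb P^d_\sigma$ with the following properties under the uniform law on $[0,1]^d$. One has $g\ge-1$ and $\mu\{g>0\}=\epsilon$, but every kinship function satisfies

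$$\mathbb E\,\kappa(g)\ge c_\sigma\big(\epsilon/\log^2(1/\epsilon)\big)^{1/\sigma}.$$

The same bound holds for every admissible positive rescaling of $g$.

*Proof.* Let $n$ be the largest integer with $n!\le1/\epsilon$, and let $\tau=(n!\epsilon)^{1/n}$. Then $n\le1+\log_2(1/\epsilon)$ and $1/2\le\tau\le1$. On $[0,1]^{n+1}$, take

$$g=q_0^{\sigma-1}(\tau-q_1-\dots-q_n)/n .$$

We have $\mu\{g>0\}=\tau^n/n!=\epsilon$ and $w\doteq\mathbb Eg_+=\epsilon\tau/(\sigma n(n+1))$.

A supporting line at the origin gives $\kappa(g)\ge(1+ag)_+$ for some $a\ge0$, and rescaling only changes $a$. If $2a\ge w^{1/\sigma-1}$, then $\mathbb E(1+ag)_+\ge aw\ge w^{1/\sigma}/2$. Otherwise, since $g\ge-q_0^{\sigma-1}$, we have $1+ag\ge1/2$ whenever $q_0\le w^{1/\sigma}$. This gives the same bound. □

*Remark 1 (Recalibration):* The CVaR approximation optimizes over $\kappa$, so Theorem 1 applies to it. Raising its level to $\epsilon'$ does not remove the loss. It then accepts $g=\epsilon'/2-q_0$, through $\kappa(y)=(1+2y/\epsilon')_+$, and this $g$ has violation probability $\epsilon'/2$.

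## IV. A reduction to dominant families

In this section, we show that a large price of convexity produces many polynomials, each of which dominates all the others on a set that is not too small.

*Definition 2:* The polynomials $h_1,\dots,h_T\in\mathbb P^d_\sigma$ form a *$(K,k)$-dominant family* if each of the open sets

$$D_s\doteq\Big\{q:\ |h_s(q)|>K\sum_{t\ne s}|h_t(q)|\Big\}$$

has $\mu(D_s)\ge e^{-k}$.

Any subfamily of a dominant family is dominant.

*Lemma 1:* Let $\mu$ be any law, and let $\Gamma,\alpha>0$. Suppose that for every $k\ge1$ there are $T,K\ge1$, with $TK\le\Gamma k^\alpha$, for which no $(K,k)$-dominant family of size $T$ exists. Then $\Pi_\sigma(\mu,\epsilon)\le C_{\Gamma,\alpha}\log^\alpha(1/\epsilon)$.

*Proof.* Let the $g_i$ be as in Definition 1. Put $S=\{\sum_ig_i>0\}$, $\delta=\mu(S)$ and $G=\sum_i(g_i)_+$, and assume $\delta>0$. On $S$ we have $G>0$ and $\sum_i|g_i|\le2G$. The numbers $a_i=\int_S(g_i)_+/G\,d\mu$ sum to $\delta$. For $a_i>0$, define $\phi_i=g_i/(a_iG)$ on $S$ and $\phi_i=0$ elsewhere. Then $(\phi_i)_+$ is a probability density with respect to $\mu$, and it vanishes outside a set of measure at most $\epsilon$.

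Draw an index $i$ with probability $a_i/\delta$. For each fixed $q$,

$$\mathbb E_i|\phi_i(q)|\le2/\delta.\tag{3}$$

Given $i$, draw $q$ with density $(\phi_i)_+$. Let $\lambda_0=1/(2\epsilon)\ge4$. The event $\phi_i(q)<\lambda_0$ has probability at most $\lambda_0\epsilon=1/2$. Hence there is an integer $j\ge0$ such that, with $\lambda=\lambda_0^{2^j}$,

$$\pi\doteq\mathrm{Prob}\{\lambda\le\phi_i(q)<\lambda^2\}\ge2^{-j-2}.$$

Set $k=5\log\lambda$, so that $\pi/(4\lambda^2)\ge e^{-k}$, and take $T,K$ from the hypothesis.

Now draw $M=\lfloor\delta\lambda/(4K)\rfloor$ independent indices $i_1,\dots,i_M$, and put $h_t=g_{i_t}/a_{i_t}$. Fix $i_s$ and a point $q$ with $\phi_{i_s}(q)\ge\lambda$. By (3) and Markov's inequality, $K\sum_{t\ne s}|\phi_{i_t}(q)|<\lambda$ with probability at least $1/2$, and in that case $q\in D_s$. Therefore

$$W_s\doteq\int_{D_s\cap\{\lambda\le\phi_{i_s}<\lambda^2\}}\phi_{i_s}\,d\mu\ \in[0,1]$$

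has mean at least $\pi/2$. So $W_s\ge\pi/4$ with probability at least $\pi/4$, and then $\mu(D_s)\ge\pi/(4\lambda^2)\ge e^{-k}$.

For some outcome, at least $\pi M/4$ indices $s$ have this property. Their polynomials form a dominant family, so $\pi M/4<T$. It follows that

$$\delta\le\frac{4K(M+1)}{\lambda}\le\frac{20\,TK}{\pi\lambda}\le\frac{80\cdot2^j\,\Gamma\,(5\cdot2^j\log\lambda_0)^\alpha}{\lambda}.$$

Finally, $1/\lambda\le8\epsilon\,4^{-2^j}$, and $2^{j(\alpha+1)}4^{-2^j}$ is bounded in $j$. □

## V. Log-concave uncertainty

We now rule out large dominant families under Assumption 2. On a low-dimensional subspace, most members of a large family are bounded combinations of the others. We show that a member with this property on most random subspaces cannot dominate on a large set, even though those subspaces may miss the set altogether.

### A. Reduction of the dimension

The first lemma is a form of localization by bisection [17], [12]. We include a short proof.

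*Lemma 2:* Let $\mu$ be log-concave, and let $D_1,\dots,D_T$ be open sets of measure at least $e^{-k}$. Then some log-concave law $\nu$, supported on an affine subspace of dimension at most $T$, has $\nu(D_s)\ge e^{-k}/2$ for all $s$.

*Proof.* Choose compact sets $D_s^0\subset D_s$ of measure at least $e^{-k}/2$, and a closed ball containing them. Consider the log-concave laws on this ball that give each $D^0_s$ mass at least $e^{-k}/2$. This class contains $\mu$ conditioned on the ball. It is weakly compact, because log-concavity is preserved by weak limits [3] and the $D_s^0$ are closed. Let $\nu$ minimize $\mathbb E\|q-\mathbb Eq\|^2$ in the class.

Suppose that the support of $\nu$ has dimension greater than $T$. By the ham sandwich theorem, a hyperplane in its affine hull bisects $\nu$ and the restrictions of $\nu$ to all the $D_s^0$. Both normalized halves belong to the class. Their means differ, so one of them has smaller variance than $\nu$, a contradiction. □

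### B. Random sections

*Lemma 3:* Let $1\le k\le n$ and $T\ge n^2$, with $n$ larger than an absolute constant. Let $\nu$ be a log-concave density on $\mathbb R^T$. There are affine coordinates, depending only on $\nu$, in which the following holds.

For each Borel set $D$ with $\nu(D)\ge e^{-k}/2$, there is a random point $z$ with $\|z\|\le T$ such that, for an independent $T\times n$ standard Gaussian matrix $Y$, the set

$$A\doteq\{\theta\in\mathbb R^n:\ \|\theta\|\le20T,\ z+Y\theta\in D\}\tag{4}$$

has volume at least $T^{-2n}$ with probability at least $0.8$.

*Proof.* Take $\nu$ upper semicontinuous, with maximum $\nu^*=\nu(q^*)$, and let $L=\{\nu\ge e^{-8T}\nu^*\}$. Since $\sqrt{\nu(q)\nu^*}\le\nu((q+q^*)/2)$,

$$\nu(L^c)\le e^{-4T}\int\sqrt{\nu(q)\nu^*}\,dq\le e^{-4T}2^T\le e^{-k}/4.$$

By John's theorem, choose coordinates in which the convex body $L$ contains the unit ball and lies in the centered ball of radius $T$. Draw $z$ from $\nu$ conditioned on $D'=D\cap L$, a set of measure at least $e^{-k}/4$.

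Fix an $n$-dimensional linear subspace $E$, and put $\bar\nu(y)=\max_{y+E}\nu$ for $y\in E^\perp$. Let $\tau=1/(8T)$, and let $\beta_n\ge(2/\sqrt n)^n$ be the volume of the unit $n$-ball. For any $p$ and any $\|u\|\le1$,

$$\nu((1-\tau)p+\tau u)\ge\nu(p)^{1-\tau}(e^{-8T}\nu^*)^\tau\ge\nu(p)/e.$$

Take for $p$ the maximizer on $y+E$, and let $u$ range over the unit ball of $E$. This shows that the integral of $\nu$ over $(1-\tau)y+E$ is at least $\beta_n\tau^n\bar\nu(y)/e$. Integrating in $y$ and using $(1-\tau)^T\ge7/8$ gives

$$\int_{E^\perp}\bar\nu\le\frac4{\beta_n\tau^n}.$$

The fibers $y+E$ in which $D'$ has $n$-volume less than $w$ carry at most $w\int\bar\nu$ of the mass of $D'$. Take $w=e^{-k}\beta_n\tau^n/160$. Then $D'\cap(z+E)$ has $n$-volume at least $w$ with probability at least $0.9$.

Apply this with $E$ the range of $Y$. We have $\mathbb E\operatorname{tr}(Y^\top Y)=nT$ and $\mathbb E\operatorname{tr}(Y^\top Y)^{-1}=n/(T-n-1)\le1$. By Markov's inequality, with probability at least $0.98$, both $\det(Y^\top Y)\le(100T)^n$ and the least singular value of $Y$ is at least $1/10$.

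When all these events occur, the preimage of $D'$ under $\theta\mapsto z+Y\theta$ lies in the ball of radius $20T$. For large $n$, its volume is at least

$$w(100T)^{-n/2}\ge\tfrac1{160}\big(40e\sqrt n\,T^{3/2}\big)^{-n}\ge T^{-2n}.\qquad\square$$

### C. A dimension-free bound

We use Natarajan's lemma [21], in the form of [24, Lemma 29.4]. Let $\mathcal H$ be a set of vectors of length $n$, in which each coordinate takes at most $M$ values. A set $I\subseteq[n]$ is *shattered* if there are values $u_j\ne v_j$ such that the projection of $\mathcal H$ on $I$ contains $\prod_{j\in I}\{u_j,v_j\}$. The lemma states that a largest shattered set satisfies $|\mathcal H|\le(nM^2)^{|I|}$.

*Theorem 2 (Main result):* Under Assumption 2, in every dimension $d$,

$$\Pi_\sigma(\mu,\epsilon)\le C_\sigma\log^{14\sigma^2}(1/\epsilon).$$

*Proof.* Given $k\ge1$, let $n=\max(\lceil k\rceil,n_0)$, where $n_0$ is large and depends only on $\sigma$. Set

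$$T=10n^{2\sigma},\qquad K=T^{6\sigma}.$$

Then $TK\le C_\sigma k^{14\sigma^2}$. By Lemma 1, it suffices to show that no $(K,k)$-dominant family $h_1,\dots,h_T$ exists.

Suppose that one does. Apply Lemma 2, restrict the polynomials to the resulting subspace, and add independent uniform dummy variables if necessary. We obtain a log-concave density $\nu$ on $\mathbb R^T$ with $\nu(D_s)\ge e^{-k}/2$ for all $s$. We use the coordinates of Lemma 3.

*Step 1: A redundant index.* Call $s$ *redundant* on an affine subspace $H$ if $h_s=\sum_{t\ne s}c_th_t$ on $H$, with all $|c_t|\le1$.

If $\dim H=n-1$, the restrictions of the $h_t$ to $H$ span a space of dimension at most $\binom{n-1+\sigma}{\sigma}\le n^\sigma$. Choose among them a basis whose determinant has the largest absolute value. By Cramer's rule, every index outside this basis is redundant.

Let $Z_0,\dots,Z_{n-1}$ be independent standard Gaussian vectors in $\mathbb R^T$, and put

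$$H_0=T^2Z_0+\operatorname{span}(Z_1,\dots,Z_{n-1}).$$

By averaging, some index $s$ is redundant on $H_0$ with probability at least $1-n^\sigma/T$. Fix this $s$, and let $z,Y,A$ be given by Lemma 3 for $D=D_s$.

*Step 2: Many hyperplanes in one section.* Let $R=\sqrt\sigma\,T^2$. For $J\subseteq[n]$ with $|J|=\sigma$, define

$$\ell_J(\theta)=1-\frac1R\sum_{j\in J}\theta_j,\qquad H_J=\{z+Y\theta:\ \ell_J(\theta)=0\}.$$

The zero set of $\ell_J$ is $(R/\sigma)\mathbf 1_J+\mathbf 1_J^\perp$. Hence, given $z$, the subspace $H_J$ has the law of $z+H_0$. This law is within total variation distance $\|z\|/T^2\le1/T$ of the law of $H_0$.

By the union bound, $s$ is redundant on all the $H_J$ with probability at least $1-n^\sigma(n^\sigma+1)/T\ge0.8$. Fix $z$ and $Y$ for which this holds and $\operatorname{vol}A\ge T^{-2n}$.

Regard the $h_t$ as polynomials in $\theta$. A polynomial that vanishes on the hyperplane $\ell_J=0$ is divisible by $\ell_J$. So

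$$h_s-\sum_{t\ne s}c_{J,t}h_t=\ell_J\,p_J,\qquad |c_{J,t}|\le1,\quad p_J\in\mathbb P^n_{\sigma-1}.$$

On $A$ we have $|\ell_J-1|\le20/T\le1/2$. Dividing by $h_s\ell_J$ and using dominance gives

$$\left|\frac{p_J}{h_s}-\frac1{\ell_J}\right|\le\frac2K\quad\text{on }A.\tag{5}$$

Thus about $n^\sigma$ functions $1/\ell_J$ are approximated on $A$ from a space of dimension about $n^{\sigma-1}$. It remains to show that $A$ is too large for this.

*Step 3: A box in a projection of $A$.* By averaging, some translate of the lattice $T^{-3}\mathbb Z^n$ contains at least $T^n$ points of $A$. Each coordinate of these points takes at most $40T^4+1\le T^5$ values. Natarajan's lemma gives a shattered set $I$ with $T^n\le(nT^{10})^{|I|}$, and hence $|I|\ge n/11$.

Order its values so that $v_j-u_j\ge T^{-3}$. For each $U\subseteq I$, choose $\theta^U\in A$ whose coordinates are $v_j$ for $j\in U$ and $u_j$ for $j\in I\setminus U$.

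*Step 4: Comparison of ranks.* Let $J$ and $J'$ range over the $\sigma$-element subsets of $I$. For a function $\psi$ on $A$, define

$$\Delta_{J'}\psi=\sum_{U\subseteq J'}(-1)^{\sigma-|U|}\psi(\theta^U).$$

The value $\ell_J(\theta^U)$ depends only on $U\cap J$. Therefore $\Delta_{J'}(1/\ell_J)=0$ for $J'\ne J$.

On the box $\prod_{j\in J}[u_j,v_j]$, the affine function $\ell_J$ lies in $[1/2,3/2]$, because it does so at the vertices. Integrating the mixed derivative over this box gives

$$\Delta_J(1/\ell_J)=\int\frac{\sigma!}{R^\sigma\,\ell_J^{\sigma+1}}\ \ge\ c_\sigma T^{-5\sigma}.$$

By (5), each entry of the matrix $B_{JJ'}=\Delta_{J'}(p_J/h_s)$ is within $2^{\sigma+1}/K$ of $\Delta_{J'}(1/\ell_J)$. The errors in a row sum to at most $2^{\sigma+1}n^\sigma T^{-6\sigma}$, which is less than $c_\sigma T^{-5\sigma}$ for large $n_0$. So $B$ is strictly diagonally dominant, and hence nonsingular.

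On the other hand, row $J$ of $B$ is the image of $p_J$ under a fixed linear map on $\mathbb P^n_{\sigma-1}$. Therefore

$$\binom{\lceil n/11\rceil}{\sigma}\le\operatorname{rank}B\le\binom{n+\sigma-1}{\sigma-1}.$$

The left side has order $n^\sigma$ and the right side has order $n^{\sigma-1}$. This is a contradiction for large $n_0$. □

By (2), the theorem says that under any log-concave law some convex constraint accepts all designs of risk at most $\epsilon$, and only designs of risk at most $\epsilon\operatorname{polylog}(1/\epsilon)$.

*Remark 2 (An algebraic antecedent):* Dividing by a general linear form and comparing dimensions in consecutive degrees is a classical device for hyperplane restrictions; see [14]. Steps 2–4 use it in an approximate form.

## VI. The sharp exponent for sums of signs

### A. Low-dimensional transversals

Under Assumption 3, one can find a small subspace that actually meets most of the sets $D_s$. Sampling small sets by random subspaces was studied on the sphere in [15]. Here we only need to meet the sets, and this is possible in dimension nearly linear in $k$.

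The first tool is a hypercontractive inequality for erasures. Inequalities of this kind appear in [20], [10], and we prove the form that we need.

*Lemma 4:* Let $\omega$ be uniform on $\{-1,1\}^N$, and let $J\subseteq[N]$ contain each index independently with probability $p$. For every nonempty $S\subseteq\{-1,1\}^N$ and every integer $r\ge2$,

$$\mathbb E\big[\mathrm{Prob}(S\mid\omega_J)^r\big]\le\mathrm{Prob}(S)^{\,r-r2^{r-1}p}.$$

*Proof.* Put $s=1+2^{r-1}p$. If $s>2$, the right side is at least one, so assume $s\le2$. For a single sign and $F=1+a\omega$ with $|a|\le1$, the binomial series gives

$$1-p+p\,\mathbb EF^r\le1+(s-1)a^2\le\Big(1+\tfrac{s(s-1)}2a^2\Big)^{r/s}\le(\mathbb EF^s)^{r/s}.$$

Thus, for $N=1$, the positive operator $F\mapsto\mathbb E[F\mid\omega_J]$ has norm one from $L^s(\omega)$ to $L^r(J,\omega)$. Since $s\le r$, Minkowski's integral inequality extends this to its tensor powers. Take $F=\mathbf 1_S$ and use $1/s\ge2-s$. □

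The second tool is the spread lemma [1], [13], as stated in [19, Theorem 1.2]. Let $\mathbf A$ be a random subset of a finite set, of size at most $m$ with $m\ge2$. Suppose that $\mathrm{Prob}\{U\subseteq\mathbf A\}\le\rho^{|U|}$ for all $U$, where $\rho<1$. Let $V$ contain each element independently with probability $C_0\rho\log m\le1$, where $C_0$ is an absolute constant. Then $V$ contains a possible value of $\mathbf A$ with probability at least $0.9$.

*Lemma 5:* Let Assumption 3 hold, let $k\ge1$, and let $r\ge2$ be an integer. Given finitely many open sets of measure at least $e^{-k}$, some affine subspace of dimension at most $C_rk^{r/(r-1)}\log(2k)$ meets at least half of them.

*Proof.* By the portmanteau theorem, we may assume that $q=q^0+\sum_{l\le N}\omega_lv_l$ and that each set has probability at least $e^{-2k}$. Adding zero vectors makes $N$ as large as needed. Put

$$m=\lceil r2^rk\rceil,\qquad b=(100m)^{1/(r-1)},\qquad\rho=2b\,2^{-N}.$$

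Color the indices $l\in[N]$ independently and uniformly with $m$ colors. Independently, let $V$ contain each element of $[m]\times\{-1,1\}^N$ with probability $C_0\rho\log m$. To an element $(i,\omega')$, associate the vector $\sum\omega'_lv_l$, summed over the indices of color $i$. Let $H$ be $q^0$ plus the span of the vectors associated with $V$. By Markov's inequality, with probability at least $0.95$,

$$\dim H\le|V|\le40C_0\,bm\log m.\tag{6}$$

Fix one of the sets, and let $S$ be its preimage in $\{-1,1\}^N$. For $B\subseteq[m]$, let $\omega_B$ denote the signs whose color is in $B$. The function $F_B=\mathrm{Prob}(S\mid\omega_B)/\mathrm{Prob}(S)$ is the density of $\omega_B$ given $S$. Lemma 4 with $p=|B|/m$ gives

$$\mathbb E[F_B^{r-1}\mid S]=\mathbb EF_B^r\le e^{|B|},$$

where the expectations include the coloring.

Call $\omega\in S$ *regular* if $F_B(\omega)\le b^{|B|}$ for all nonempty $B$. The expected fraction of irregular points in $S$ is at most $\sum_{B\ne\emptyset}(e/(100m))^{|B|}<0.03$. So, with probability at least $0.94$, the coloring makes at least half of $S$ regular.

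For such a coloring, draw a uniform regular point $\omega$. For each $i$, draw a uniform element $(i,\omega')$ such that $\omega'$ agrees with $\omega$ on color $i$. Let $\mathbf A$ be the set of these $m$ elements. It contains any prescribed elements with distinct colors forming a nonempty set $B$ with probability at most $2b^{|B|}2^{-N|B|}\le\rho^{|B|}$.

By the spread lemma, $V$ contains a possible value of $\mathbf A$ with probability at least $0.9$. In that case $H$ contains $q(\omega)$ for some $\omega\in S$.

Thus, for each set, $H$ meets it and satisfies (6) with probability at least $0.94\cdot0.9-0.05>1/2$. Averaging over the sets completes the proof. □

*Theorem 3:* Under Assumption 3, for every $\eta>0$ and in every dimension $d$,

$$\Pi_\sigma(\mu,\epsilon)\le C_{\sigma,\eta}\log^{\sigma+\eta}(1/\epsilon).$$

*Proof.* Choose $r$ with $\sigma r/(r-1)<\sigma+\eta$. Given a $(1,k)$-dominant family of size $T$, let $H$ be the subspace of Lemma 5. Pick $q^s\in D_s\cap H$ for at least $T/2$ indices $s$. On these indices, the matrix $(h_t(q^s))$ is strictly diagonally dominant. The corresponding polynomials are therefore linearly independent on $H$, and

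$$T/2\le(\dim H+1)^\sigma\le C_{\sigma,\eta}k^{\sigma+\eta}.$$

Now apply Lemma 1 with $K=1$. □

### B. Lower bounds

*Theorem 4:* For all $\epsilon$ sufficiently small in terms of $\sigma$, the following hold.

(a) If $\sigma\ge2$ and $\mu$ is uniform on $\{0,1\}^d$ with $d=\lceil\log_2(1/\epsilon)\rceil$, then $\Pi_\sigma(\mu,\epsilon)\ge c_\sigma\log^\sigma(1/\epsilon)$.

(b) If $\sigma\ge3$ and $\mu$ is uniform on $[0,1]^d$ for a suitable $d$, then

$$\Pi_\sigma(\mu,\epsilon)\ge c_\sigma\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{\sigma-2}.$$

*Proof.* (a) For $|I|=\sigma$, let $g_I=q_I-(\sum_jq_j-\sigma)^2$. This polynomial is positive only at the vertex $\mathbf 1_I$, which has probability $2^{-d}\in[\epsilon/2,\epsilon]$. The sum of all the $g_I$ equals one at each of the $\binom d\sigma$ vertices of weight $\sigma$.

(b) Put $k=\log(1/\epsilon)$, $d=\lfloor k/((\sigma+1)\log k)\rfloor$, $r=\sigma-2$ and $M=\binom dr$. Define $\tau>0$ by $(\tau+4\tau^2)^d/d!=\epsilon$. Then $\tau\le dk^{-\sigma-1}$, so $d(M+2)\tau\to0$ as $\epsilon\to0$. Let

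$$P=\sum_jq_j(1-q_j)+\Big(\sum_jq_j-r\Big)^2,\qquad g_I=q_I(\tau-P)-2\tau^2\quad(|I|=r).$$

Write $y$ for the $\ell_1$ distance from $q$ to a nearest vertex. If that vertex has weight $r$, then $|P-y|\le y^2$.

Suppose that $g_I(q)>0$. Then $P<\tau$, so $y<2\tau$. The weight of the nearest vertex differs from $r$ by less than $\sqrt\tau+2\tau<1$, and so equals $r$. This vertex must be $\mathbf 1_I$, since otherwise $q_I<2\tau$ and $g_I<0$. Hence $q$ lies in the simplex $y<\tau+4\tau^2$ at $\mathbf 1_I$, whose volume is $\epsilon$.

Conversely, suppose that $y<\tau-4(M+1)\tau^2$ at some vertex $\mathbf 1_I$ of weight $r$. Then $\tau-P>4M\tau^2$ and $q_I\ge1/2$, so the sum of all $M$ polynomials is positive. These $M$ simplices are disjoint, and therefore

$$\Pi_\sigma(\mu,\epsilon)\ge M\left(\frac{1-4(M+1)\tau}{1+4\tau}\right)^d\ge M\big(1-4d(M+2)\tau\big)\ge\frac M2.\qquad\square$$

Part (a) shows that the exponent $\sigma$ is optimal under Assumption 3. Part (b) shows that, for $\sigma\ge3$, the factor in Theorem 2 cannot be replaced by a constant.

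## VII. Application example: the portfolio problem

Let the loss of each position be a polynomial of degree at most $\sigma$ in the market variables $q$. For instance, a factor model like that of [7], with random sensitivities and random factors, has $\sigma=2$. Define the value at risk by $\mathrm{VaR}_\epsilon(g)=\min\{\gamma:\mu\{g>\gamma\}\le\epsilon\}$.

For arbitrary losses, the sum of the values at risk of $m$ positions controls the total loss only at level $m\epsilon$; see [11]. In the present setting, the number of positions is irrelevant.

*Corollary 1:* Let $\epsilon'$ be $\epsilon$ times the bound of Theorem 2 (under Assumption 2) or Theorem 3 (under Assumption 3), and suppose that $\epsilon'<1$. Then every finite family $g_i\in\mathbb P^d_\sigma$ satisfies

$$\mathrm{VaR}_{\epsilon'}\Big(\sum_ig_i\Big)\le\sum_i\mathrm{VaR}_\epsilon(g_i).\tag{7}$$

Moreover, there is a risk measure $\mathcal R$ on $\mathbb P^d_\sigma$, coherent in the sense of [2], with $\mathrm{VaR}_{\epsilon'}\le\mathcal R\le\mathrm{VaR}_\epsilon$.

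*Proof.* For (7), apply Definition 1 to the polynomials $g_i-\mathrm{VaR}_\epsilon(g_i)$.

Let $\mathcal R(g)$ be the infimum of $\sum_i\mathrm{VaR}_\epsilon(g_i)$ over all finite decompositions $g=\sum_ig_i$ in $\mathbb P^d_\sigma$. Its two bounds follow from (7) and the trivial decomposition. Concatenating and scaling decompositions gives subadditivity and positive homogeneity. Adding a constant to one summand gives translation equivariance, and adding an almost surely nonpositive polynomial gives monotonicity. □

With independent uniform sensitivities and Gaussian factors, one may take $\epsilon'=C_\eta\epsilon\log^{2+\eta}(1/\epsilon)$, for any number of assets and factors. If the sensitivities are instead uniform on an arbitrary convex body, Theorem 2 still gives a polylogarithmic factor.

## VIII. Conclusions

In this paper, the conservatism of kinship functions has been separated from the cost of convexity. For degree $\sigma\ge2$, kinship functions can lose a $\sigma$-th root of the risk level. Under any log-concave law, convexity itself loses only a polylogarithmic factor, independent of all dimensions. For limits of affine images of random signs and $\sigma\ge2$, the optimal exponent of the logarithm is $\sigma$.

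Two questions remain open. The optimal exponent is not determined for uniform laws on boxes, where it lies between $\sigma-2$ and $\sigma$, or for general log-concave laws, where our upper bound is $14\sigma^2$. Also, the convex set in (2) is not given by a tractable formula, and we do not show that its guarantee can be attained in polynomial time.

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 194(3):795–815, 2021.

[2] P. Artzner, F. Delbaen, J.-M. Eber, and D. Heath. Coherent measures of risk. *Math. Finance*, 9(3):203–228, 1999.

[3] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12:239–252, 1974.

[4] G. Calafiore and M. C. Campi. The scenario approach to robust control design. *IEEE Trans. Automat. Contr.*, 51(5):742–753, 2006.

[5] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248, 2001.

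[6] R. Chen and N. Jiang. Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming. arXiv:2603.27957, 2026.

[7] F. Dabbene, C. Feng, and C. M. Lagoa. Robust and chance-constrained optimization under polynomial uncertainty. In *Proc. American Control Conference*, 2009.

[8] I. Diakonikolas, D. M. Kane, V. Kontonis, S. Liu, and N. Zarifis. Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. arXiv:2404.00529, 2024.

[9] I. Diakonikolas, D. M. Kane, and A. Stewart. Learning geometric concepts with nasty noise. In *Proc. STOC*, 2018.

[10] R. Eldan, A. Wigderson, and P. Wu. An optimal "it ain't over till it's over" theorem. arXiv:2208.03450, 2022.

[11] P. Embrechts, H. Liu, and R. Wang. Quantile-based risk sharing. *Operations Research*, 66(4):936–949, 2018.

[12] M. Fradelizi and O. Guédon. A generalized localization theorem and geometric inequalities for convex bodies. *Adv. Math.*, 204:509–529, 2006.

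[13] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.*, 194(2):475–495, 2021.

[14] M. Green. Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. In *Lecture Notes in Math.* 1389, Springer, 1989.

[15] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *Proc. STOC*, 2011.

[16] C. M. Lagoa, X. Li, and M. Sznaier. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.*, 15(3):938–951, 2005.

[17] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 4(4):359–412, 1993.

[18] M. Lubin, D. Bienstock, and J. P. Vielma. Two-sided linear chance constraints and extensions. arXiv:1507.01995, 2015.

[19] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.

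[20] C. Nair and Y. N. Wang. Evaluating hypercontractivity parameters using information measures. In *Proc. IEEE ISIT*, 2016.

[21] B. K. Natarajan. On learning sets and functions. *Machine Learning*, 4:67–97, 1989.

[22] A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.*, 17(4):969–996, 2006.

[23] A. Prékopa. *Stochastic Programming*. Kluwer, 1995.

[24] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
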